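# The Optimal Statistical Multiplexing Gain of Virtual Base Station Pools with Markovian Traffic: A Classification of Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under optimal admission control, a pool of $M$ virtual base stations (VBSs) needs $M\eta+\Gamma(M)$ servers to meet its quality of service (QoS) targets, where $\eta$ is the value of a linear program. We determine the growth exponent of $\Gamma(M)$ for every fully observed finite-state Markov traffic model in which increases of demand can be refused, VBSs can always become idle, and the targets are nontrivial and strictly feasible. The exponent is decided by the zeros of a rational transfer function that does not depend on $M$. A zero in the open right half-plane forces $\Gamma=\Theta(\sqrt M)$. Otherwise the exponent is $(n-1)/(2n-1)$, where $n$ is the highest order of a zero on the imaginary axis or at infinity. When that order is attained at infinity, we also find the exact logarithmic factor, under one further condition if $n=1$. All the exponents $0,\frac13,\frac25,\dots,\frac12$ occur. For delay-tolerant Poisson traffic with generic, sufficiently tight targets, $\Gamma=\Theta(\log M)$, whereas every coordinate convex policy needs $\Omega(\sqrt M)$ extra servers.

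**Index Terms**—C-RAN, VBS pooling, statistical multiplexing, admission control.

## I. Introduction

A cloud radio access network saves computational resource by letting many VBSs share one pool of servers. Fronthaul is expensive, so the designer needs to know how fast the saving approaches its limit as the pool grows.

Liu, Zhou, Gong, Niu and Xu [1] studied this question for Poisson sessions that use one server each and are admitted whenever resources are available. From a product-form approximation, they obtained a residual pooling gain decaying between $M^{-1/2}$ and $M^{-3/4}$. They left open unequal demands, bursty arrivals, coexisting traffic types, and general admission and service strategies. Most of these features destroy the product form.

Earlier work on admission control covers several neighboring problems.

- Coordinate convex policies, which retain the product form, have been studied for shared memories [2], [3] and stochastic knapsacks [4].
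- In overloaded loss networks with exponential holding times, the optimal loss relative to the fluid bound is logarithmic [5]; see also [6]. There, an admitted session takes its resources at once and leaves independently of the others.
- Restless bandits [7] allow general Markov components, but their shared budget limits simultaneous *actions*. Their optimality gap can be exponentially small [8], [9], while local instability can force a square-root gap [9].

A VBS pool has general Markov components and a hard constraint on their *states*. In this paper we classify the convergence rates for this problem. The results closest to ours are those of [5] and [9].

Our contributions are the following.

- We determine the exponent of the optimal residual gain, over all causal policies, under Assumptions A1–A3 below. No reversibility, monotonicity or global attractor property is required.
- For the model of [1], under explicit conditions on the targets, we show that the optimal residual gain has order $\log M/M$, and that no coordinate convex policy improves on order $M^{-1/2}$.
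- We show that set-up stages produce infinitely many intermediate rates, and that bursts cause a phase transition. In one example, raising the burst size from 8 to 9 servers moves $\Gamma$ from order $\log M$ to order $\sqrt M$.

Two ideas come from linear control. Right half-plane zeros limit the accuracy of regulation [10], and a stable system can be regulated by a filtered inverse of its transfer function [11].

Section II formulates the model. Section III states the classification, Section IV applies it, and Section V concludes. Proofs are in the appendices.

## II. Model Formulation

### A. Traffic, Service, and Admission Control

There are $V$ classes, and class $v$ has $\beta_vM$ VBSs. The fractions $\beta_v>0$ are fixed, and $M$ runs over values making each $\beta_vM$ an integer. Each class has its own finite set of states. A VBS in state $x$ has a *demand* of $c(x)\in\mathbb Z_+$ servers. We regard $c$ as a row vector, with largest entry $c_{\max}$. The column vector $Y(t)$ counts the VBSs in each state.

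There are finitely many *events*. Event $e$ occurs at rate $\lambda_e>0$ at each VBS in state $o(e)$. The controller then picks one of finitely many *actions* $j\in e$. The action moves that VBS to a state of its class, changes $Y$ by $\Delta_j$, and incurs penalties $w_{lj}\ge0$, one for each of finitely many QoS criteria $l$. An uncontrolled transition is an event with one action.

This description includes finite radio limits, Markov-modulated arrivals, phase-type holding times, processor sharing, and mixtures of session types with different demands.

A *policy* observes all states and may use the past and randomization. It is *feasible with $N$ servers* if, starting from an idle pool, it keeps $cY(t)\le N$ at all times and
$$\limsup_{t\to\infty}t^{-1}\,\mathrm E[\text{penalty }l\text{ incurred in }[0,t]]\le M\delta_l\quad\text{for every }l.$$
Let $N^*(M)$ be the least such $N$.

### B. Large-Pool Limit

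The usual relaxation [7] optimizes over state frequencies $y\ge0$ and action rates $f\ge0$:
$$\eta=\min\Big\{cy:\ \sum_{x\in\text{class }v}y_x=\beta_v,\ \ \sum_{j\in e}f_j=\lambda_ey_{o(e)},\ \ \sum_jf_j\Delta_j=0,\ \ \sum_jw_{lj}f_j\le\delta_l\Big\}.\tag{1}$$

A *rule* assigns to each event a probability distribution on its actions. We assume the following throughout.

- **A1.** Every event has an action that does not increase the demand.
- **A2.** Every class has an *idle state* of demand zero, reachable from each state of the class under every rule.
- **A3.** $\eta>0$, and some feasible point of (1) meets all QoS inequalities strictly.

Every feasible point of (1) is the equilibrium of a rule. By A2, its support in each class is one communicating set containing the idle state. Since $\eta>0$, it uses both an action that raises the demand and one that lowers it.

**Definition 1 (Residual Pooling Gain).** Put $\Gamma(M)=N^*(M)-M\eta$. The optimal residual pooling gain is $\Gamma(M)/M$.

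This is the analogue of the residual gain of [1] when the policy is also optimized.

### C. Admission Response

Call an action *free* if some optimal solution of (1) uses it, and *costly* otherwise. Fix an optimal solution $(y^*,f^*)$ that uses all free actions, which exists by averaging. It defines the *nominal rule* $\alpha_j=f_j^*/(\lambda_ey^*_{o(e)})$, extended arbitrarily where $y^*_{o(e)}=0$. Set
$$\bar\Delta_e=\sum_{j\in e}\alpha_j\Delta_j,\qquad u_j=\Delta_j-\bar\Delta_e\ \ (j\in e),\qquad Ay=\sum_e\lambda_ey_{o(e)}\bar\Delta_e .$$
Then $Ay^*=0$. Let $\mathcal L$ be the space of vectors summing to zero within each class. By A2, $\|e^{At}\|\le Ce^{-2\gamma_0t}$ on $\mathcal L$ for some $\gamma_0>0$.

Choosing action $j$ once, instead of following the nominal rule, changes the expected demand $t$ time units later by $ce^{At}u_j$. Its Laplace transform is
$$H_j(z)=c(z-A)^{-1}u_j,$$
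with the inverse taken on $\mathcal L$. The *admission response* is $H=(H_j)_{j\text{ free}}$. A zero of $H$ is a common zero of its entries, and its order is the least of their orders there. Let $r\ge1$ be the order at infinity, that is, the least $r$ such that $cA^{r-1}u_j\ne0$ for some free $j$.

**Definition 2 (Pooling Index).** If $H$ has a zero with $\operatorname{Re}z>0$, including the case $H\equiv0$, set $n=\infty$. Otherwise, $n$ is the maximum of $r$ and the orders of the zeros on the imaginary axis.

Finally, call an event *forcing* if it has a free action and all its free actions raise the demand. **Condition F** requires every optimal solution of (1) to give positive rate to some forcing event.

## III. Statistical Multiplexing Gain

**Theorem 1 (Classification).** *Assume A1–A3 and let $M\to\infty$.*

1. *Always $0\le\Gamma(M)=O(\sqrt M)$. If $n=\infty$, then $\Gamma(M)=\Theta(\sqrt M)$.*
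2. *If $n<\infty$, then*
$$\frac{\Gamma(M)}M=O\Big(\Big(\frac{\log M}{M}\Big)^{n/(2n-1)}\Big).\tag{2}$$
3. *The order in (2) is exact if $2\le n=r<\infty$, or if $n=1$ and Condition F holds. If $r<n<\infty$, then $\Gamma(M)=\Omega(M^{(n-1)/(2n-1)})$.*

*Consequently, in every case,*
$$\lim_{M\to\infty}\frac{\log(1+\Gamma(M))}{\log M}=\frac{n-1}{2n-1},$$
*where the right side is $1/2$ for $n=\infty$.*

*Proof:* Appendix A gives the upper bounds and Appendix B the lower bounds. ∎

**Remark 1.** The index $n$ is computed from one linear program and finitely many rational functions, all independent of $M$. The theorem shows that it does not depend on the choice of $f^*$.

**Remark 2.** The rate (2) has a simple explanation when $n=r$. Within a short time $\tau$, free actions can move the demand by order $M\tau^r$. Fluctuations of polynomially small probability move it by order $\sqrt{M\tau\log M}$. The spare capacity must absorb these until control catches up, and equating the two quantities gives (2).

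**Remark 3.** At a zero $z$ with $\operatorname{Re}z>0$, no free action affects the future demand weighted by $e^{-zt}$. This weighted demand fluctuates by order $\sqrt M$, which must be paid for with idle servers or costly actions.

## IV. Example Scenarios

### A. Real-Time and Delay-Tolerant Poisson Traffic

In the model of [1], a class-$v$ VBS holds $u\le K_v<\infty$ sessions, each using one server. Sessions arrive at rate $\lambda_v$. They leave at total rate $u\mu_v$ in a real-time class, and at rate $\mu_v\mathbf 1\{u>0\}$ in a delay-tolerant class. We require the blocking probability of class $v$ to be at most $p_v$, where $p_v<1$ exceeds the blocking probability of an isolated VBS that admits all it can.

For a delay-tolerant class, put $a_v=\lambda_v/\mu_v$ and $B_v(L)=a_v^L/\sum_{i=0}^La_v^i$.

A *coordinate convex* policy fixes a downward-closed set of session vectors and admits an arrival exactly when the pool stays in that set. The policy of [1] is one example.

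**Theorem 2 (Cost of the Product Form).** *Suppose some delay-tolerant class has $p_v\le B_v(1)$.*

1. *If some class is real-time, or some delay-tolerant class has $p_v\notin\{B_v(1),\dots,B_v(K_v)\}$, then $\Gamma(M)=\Theta(\log M)$. Otherwise $\Gamma(M)=\Theta(\sqrt M)$.*
2. *Every coordinate convex policy meeting the targets needs $M\eta+\Omega(\sqrt M)$ servers.*

*Proof:* Appendix C. ∎

### B. Sessions with Set-Up Stages and Bursts

Consider one class of VBSs, each with one radio channel and Poisson requests of rate $\lambda$. An admitted session passes through $m$ exponential stages of mean one. Stage $k$ needs $c_k$ servers, and not all $c_k$ vanish.

A lost request costs 1, whether it is refused or finds the channel busy. A session may be dropped at a change of stage, at cost 2. The target penalty rate per VBS satisfies $m\lambda^2/(1+m\lambda)<\delta<\lambda$.

**Theorem 3 (All Exponents Occur).** *In the closed right half-plane and at infinity, $H$ has the same zeros, with the same orders, as $\sum_kc_k(1+z)^{-k}$. In particular:*

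| Stage demands | Order of $\Gamma(M)$ |
|---|---|
| $(0,\dots,0,1)$ with $m\ge2$ stages | $M^{(m-1)/(2m-1)}(\log M)^{m/(2m-1)}$ |
| $(1,0,0,b)$ with $1\le b\le8$ | $\log M$ |
| $(1,0,0,b)$ with $b\ge9$ | $\sqrt M$ |

*Proof:* Appendix D. ∎

**Remark 4.** Reordering the stages leaves the stationary distribution of the demand under the nominal rule unchanged. Yet $(9,1,0,0)$, $(0,9,1,0)$ and $(1,0,0,9)$ have exponents $0$, $1/3$ and $1/2$. Thus no formula based only on that distribution, such as a mean–variance approximation, can predict the optimal residual gain.

## V. Conclusion

Under A1–A3, the speed at which a VBS pool approaches its best possible multiplexing gain is decided by the zeros of its admission response. The possible exponents of the extra capacity are exactly $0,1/3,2/5,\dots$ and $1/2$.

Several questions remain. We have not determined leading constants. We have also not determined the logarithmic factor when $r<n<\infty$, or when $n=1$ and Condition F fails. Our policies are designed to attain the asymptotic order, and have not been tuned for small pools. Hidden traffic phases and sessions spanning several cells lie outside the model.

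## Appendix A: Upper Bounds in Theorem 1

Constants may depend on the model but never on $M$. The *safe rule* picks at each event an action minimizing the resulting demand. By A1 it never raises the demand, and by A2 it eventually brings the demand to zero.

### 1) Reduction to one phase

Let $\sigma$ be the claimed bound on $\Gamma$. It suffices to control the pool on $[0,M^3]$, from any configuration of zero demand, using $M\eta+O(\sigma)$ servers, so that
$$\mathrm E[\text{number of uses of }j]\le M^3\big(Mf_j^*+O(\sigma)\big)\quad\text{for every }j.\tag{3}$$

Indeed, after each such phase apply the safe rule until the demand is zero, and then repeat. Emptying the pool takes $O(M)$ expected time and $O(M^2)$ expected actions. At most $1+t/M^3$ phases begin by time $t$, so the penalty rates are at most $M\delta_l+O(\sigma)$.

To remove this excess, set aside about $C\sigma$ VBSs in the class proportions. Give each $c_{\max}$ private servers and the strictly feasible rule of A3, and run the construction on the rest. For large $C$ all targets are met, with $O(\sigma)$ further servers.

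To *abort* a phase means to apply the safe rule for its remainder. Aborts will have probability $O(M^{-5})$, so they do not affect (3).

### 2) Resting VBSs

Label each VBS *active* or *resting*. Active VBSs follow the nominal rule. Resting VBSs follow the safe rule and become active at rate $\gamma\le\gamma_0$.

In this appendix, $Y$ counts labeled states, $y^*$ is placed on the active ones, and $\tilde Y=Y-My^*$. Let $\hat A$ be the drift matrix of the labeled chain. On vectors with zero class sums, $\|e^{\hat At}\|\le Ce^{-\gamma t}$.

Start with all VBSs resting. Let $m(t)$ be the mean demand per VBS, and let $d(t)$ be its value if they rested forever. Conditioning on the activation time gives
$$\big|\eta-m(t)-e^{-\gamma t}(\eta-d(t))\big|\le C\int_0^t\gamma e^{-\gamma u}e^{-2\gamma_0(t-u)}du\le C'\gamma\min(t,1)e^{-\gamma t},$$
with $C'$ independent of $\gamma$.

If the initial demand is zero, then $d\equiv0$. If the initial law is $y^*$, then $d(0)=\eta$ and $d$ is nonincreasing. In that case $d'(0)<0$, because $f^*$ uses an action that lowers the demand. We can therefore fix $\gamma$ and $\epsilon_0>0$ such that
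$$\eta-m(t)\ge\begin{cases}\tfrac12\eta e^{-\gamma t}&\text{from zero demand},\\ \epsilon_0\min(t,1)e^{-\gamma t}&\text{from }y^*.\end{cases}\tag{4}$$
Every phase starts with all VBSs resting.

### 3) A noise estimate

We use the martingale Bernstein inequality [12]. If a real martingale starts at zero, has jumps of size at most $K$, and has predictable variation at most $Q$, then at any fixed time its absolute value exceeds $x$ with probability at most $2\exp\big(-x^2/(2Q+2Kx)\big)$.

Let $W$ be a vector martingale with bounded jumps, total jump rate $O(M)$, and derivative $O(M)$ between jumps. Let $\kappa$ be a smooth deterministic kernel with $\|\kappa\|_\infty,\|\kappa'\|_\infty\le M^3$. Then, with probability $1-O(M^{-5})$,
$$\sup_{t\le M^3}\Big\|\int_0^t\kappa(t-u)\,dW(u)\Big\|\le C\big(\|\kappa\|_2\sqrt{M\log M}+\|\kappa\|_\infty\log M+1\big).\tag{5}$$

To see this, apply Bernstein's inequality at each point of a grid of mesh $M^{-20}$. With the stated probability, no grid interval contains two jumps and $W$ has total variation $O(M^4)$. The integral then changes by $O(\|\kappa\|_\infty+1)$ within each interval.

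Below, $W$ is stopped at the abort time, and $X(t)=\int_0^te^{\hat A(t-u)}dW(u)$.

### 4) The bound $O(\sqrt M)$

Take $N=\lceil M\eta\rceil$. A *blocking* occurs when an active VBS draws an action that would exceed $N$. In that case take the safe action instead. Also draw $\ell$ independent states from $y^*$, and for each of them put one other active VBS in that state to rest. Abort if the demand exceeds $N-c_{\max}$ while some state in the support of $y^*$ has at most $\ell$ active VBSs.

View a blocking as the nominal jump followed by a correction. Replacing the action changes the expected demand $t$ units later by some $h(t)$. This function is Lipschitz, with $h(0)\le-1$ and $|h(t)|\le Ce^{-2\gamma_0t}$. Hence
$$h(t)\le-e^{-\gamma t}+C\min(t,1)e^{-\gamma t}.$$
By (4), for a sufficiently large constant $\ell$, the mean effect of the entire correction is at most $-e^{-\gamma t}$.

Let $W$ collect the compensated jumps of the labeled chain and the centered parts of the corrections. Let $Z(t)=\sum e^{-\gamma(t-u)}$, summed over blocking times $u\le t$. Until the abort time, variation of constants and (4) give
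$$c\tilde Y(t)\le-\tfrac12\eta Me^{-\gamma t}-Z(t)+cX(t),\qquad\|\tilde Y(t)\|\le C\big(Me^{-\gamma t}+Z(t)\big)+\|X(t)\|.\tag{6}$$
Whenever the demand exceeds $N-c_{\max}$, it follows that
$$\tfrac12\eta Me^{-\gamma t}+Z(t)\le cX(t)+c_{\max}.\tag{7}$$
By (5)–(7), with probability $1-O(M^{-5})$ we have $\|\tilde Y\|=O(\sqrt{M\log M})$ at all such times. On that event no abort occurs.

Apply (7) just before the last blocking in $[t,t+1]$. The number of blockings in this interval is at most $C(1+\sup_{[t,t+1]}\|X\|)$. This has expectation $O(\sqrt M)$, by $\mathrm E\|X(t)\|^2=O(M)$ and the inequalities of Doob and Gronwall.

By (6), the expected integral of $\|\tilde Y\|$ up to the abort or the end of the phase is $O(M^3\sqrt M)$. Apart from blockings, action $j$ has intensity at most $Mf_j^*+O(\|\tilde Y\|)$. This proves (3) with $\sigma=\sqrt M$.

### 5) The bound (2)

Let $n<\infty$, and let $z_i$ be the imaginary zeros of $H$, with orders $k_i$. For a large constant $\Lambda$, put $\tau=(\Lambda\log M/M)^{1/(2n-1)}$ and
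$$P(z)=\frac1{(1+z)^r}\prod_i\Big(\frac{z-z_i}{1+z}\Big)^{k_i},\qquad S(z)=\frac1{(1+\tau z)^r}\prod_i\Big(\frac{z-z_i}{z-z_i+\tau}\Big)^{k_i}.$$

**Inverting the response.** There are real rational functions $q_j$, bounded on the closed right half-plane, such that $\sum_{j\text{ free}}H_jq_j=P$. Indeed, $\zeta=1/(1+z)$ maps that half-plane, together with infinity, onto a closed disc. The $H_j$ become polynomials in $\zeta$ over a common denominator with no roots in the disc. Euclid's algorithm expresses the greatest common divisor of the numerators as a polynomial combination of them. This divisor and $P$ have the same zeros in the disc, so their ratio is bounded there.

Let $G(z)=c(z-\hat A)^{-1}$, on vectors with zero class sums. Let $\kappa_j$ and $\kappa$ have Laplace transforms $q_jSG/P$ and $(1-S)G$, respectively. Invert these transforms by integrating over three kinds of contour:

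- a circle of radius $1/(2\tau)$ about $-1/\tau$;
- circles of radius $\tau/2$ about the points $z_i-\tau$;
- a fixed contour in the open left half-plane around the poles of $G$ and the $q_j$.

On the fixed contour, $1-S=O(\tau)$. For some $\gamma_1>0$ we obtain
$$\|\kappa_j(t)\|\le C\big(\tau^{-r}e^{-t/(2\tau)}+\tau^{1-n}e^{-\tau t/2}+e^{-\gamma_1t}\big),$$
$$\|\kappa(t)\|\le C\big(e^{-t/(2\tau)}+\tau e^{-\tau t/2}+\tau e^{-\gamma_1t}\big).$$
Differentiating costs at most a factor $C/\tau$. In particular,
$$\|\kappa_j\|_2^2\le C\tau^{1-2n},\quad\|\kappa_j\|_\infty\le C\tau^{-n},\quad\|\kappa\|_2^2\le C\tau,\quad\|\kappa\|_\infty\le C,\tag{8}$$
with $C$ independent of $\Lambda$ for large $M$.

**The policy.** Until a constant time $t_0$, run the labeled chain unchanged and set $v=0$. Afterwards, an active VBS chooses the free action $j\in e$ with probability
$$\alpha_j+\frac{v_j-\alpha_j\sum_{i\in e}v_i}{\lambda_eY_{o(e)}},\qquad v_j(t)=-\int_{t_0}^{t-}\kappa_j(t-u)\,dW(u).$$
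Here $Y_{o(e)}$ counts active VBSs, $v_i=0$ for costly $i$, and $W$ is the observable martingale defined by
$$d\tilde Y=\Big(\hat A\tilde Y+\sum_ju_jv_j\Big)dt+dW.$$
The filters are finite-dimensional, so $v$ is determined by a linear differential equation between jumps. The probabilities are valid while $\|v\|,\|\tilde Y\|\le\epsilon_1M$, for a constant $\epsilon_1>0$. Abort if this fails after $t_0$, or if the demand ever exceeds $N-c_{\max}$.

**No abort occurs.** By (5) and (8), with probability $1-O(M^{-5})$, the following hold from $t_0$ up to the abort time:
$$\|v\|\le CM\Lambda^{-1/2},\qquad\|\tilde Y\|\le CM(e^{-\gamma t_0}+\Lambda^{-1/2})+o(M).$$
Fix $t_0$ and $\Lambda$ so that both are below $\epsilon_1M/2$. Since $\sum H_jq_j=P$, for $t\ge t_0$ we have
$$c\tilde Y(t)=ce^{\hat At}\tilde Y(0)+ce^{\hat A(t-t_0)}X(t_0)+\int_{t_0}^t\kappa(t-u)\,dW(u).$$
The first term is at most $-\eta Me^{-\gamma t}/2$ by (4). It dominates the second, which is $O(\sqrt{M\log M}\,e^{-\gamma t})$. Similarly, $c\tilde Y<0$ before $t_0$. The third term is at most
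$$C\big(\sqrt{M\tau\log M}+\log M\big)=O(\sigma),\qquad\sigma=M(\log M/M)^{n/(2n-1)}.$$
Hence $N=M\eta+O(\sigma)$ prevents an abort on this event.

**Action counts.** Before an abort, the intensity of action $j$ is $Mf_j^*$ plus a fixed linear function of $(\tilde Y,v)$. Extend $(\tilde Y,v)$ past the abort by its linear formulas in the stopped $W$. The extension has mean $O(Me^{-\gamma t})$ and second moment $O(M^2)$. It agrees with the true process outside an event of probability $O(M^{-5})$. By Cauchy–Schwarz, the expected intensity is $Mf_j^*+O(Me^{-\gamma t})+o(1)$, which proves (3). ∎

## Appendix B: Lower Bounds in Theorem 1

### 1) Stationary regime

Take a feasible policy with $N=N^*(M)$. Average over $[0,t]$ the expected frequencies of pool configurations and of the actions taken in each. Any limit point as $t\to\infty$ satisfies the balance equations of the whole pool. It is therefore a stationary regime of a randomized Markov policy meeting the same targets. We work in this regime.

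Write $\tilde Y=Y-My^*$ and $s=N-cY\ge0$, so that $c\tilde Y=\Gamma-s$. Let $F_j$ be the mean rate of action $j$, and let $F_{\rm cost}$ be the total rate of costly actions.

The point $(\mathrm EY,F)/M$ is feasible for (1). On the feasible polytope, $\sum_{j\text{ costly}}f_j\le C(cy-\eta)$, since this holds at each vertex for a suitable $C$. Thus
$$0\le\mathrm Es\le\Gamma,\qquad F_{\rm cost}\le C\Gamma.\tag{9}$$
By Appendix A, $\Gamma=o(M)$. Hence $(\mathrm EY,F)/M$ approaches the optimal set of (1).

### 2) Finite zeros

Let $z_0$ be a zero of $H$ with $\operatorname{Re}z_0\ge0$, and put $\psi_z=c(z-A)^{-1}$ on $\mathcal L$. We first claim that every optimal $(y,f)$ satisfies
$$\sum_e\lambda_ey_{o(e)}|\psi_{z_0}\bar\Delta_e|^2>0.\tag{10}$$

Suppose not. Then $\psi_{z_0}A\mathbf 1_x=0$ for every $x$ in the support of $y$, where $\mathbf 1_x$ is the unit vector. Every action used by $f$ is free, so it also satisfies $\psi_{z_0}\Delta_j=H_j(z_0)=0$. For $x,x'$ in the support and in one class, communication gives $\psi_{z_0}(\mathbf 1_x-\mathbf 1_{x'})=0$. Therefore
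$$c(x)-c(x')=\psi_{z_0}(z_0-A)(\mathbf 1_x-\mathbf 1_{x'})=0.$$
Taking $x'$ idle yields $\eta=0$, a contradiction.

Let $\mathcal N_j(t)$ count uses of $j$. Then
$$d\tilde Y=A\tilde Y\,dt+dW+\sum_ju_j\,d\mathcal N_j,\qquad dW=\sum_e\bar\Delta_e\Big(\sum_{j\in e}d\mathcal N_j-\lambda_eY_{o(e)}dt\Big).$$
Take $z$ near $z_0$, with $\operatorname{Re}z=1/T>0$. Since $\psi_zA=z\psi_z-c$ and $\tilde Y$ is bounded, integration gives
$$I:=\int_0^\infty e^{-zt}\psi_z\,dW=\frac\Gamma z-\psi_z\tilde Y(0)-\int_0^\infty e^{-zt}s\,dt-\sum_jH_j(z)\int_0^\infty e^{-zt}d\mathcal N_j .$$
Given the initial configuration, $I$ has mean zero. Subtracting this conditional mean removes the first two terms on the right. By (9),
$$\mathrm E|I|\le CT\big(\Gamma+M\|H(z)\|\big).$$

On the other hand, (10) and compactness give $\mathrm E|I|^2=\Omega(MT)$. Bernstein's inequality gives $\mathrm E|I|^4=O((MT)^2)$. Hölder's inequality then yields $\mathrm E|I|=\Omega(\sqrt{MT})$. So, for a constant $\epsilon_2>0$,
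$$\Gamma\ge\epsilon_2\sqrt{M/T}-M\|H(z)\|.$$

If $\operatorname{Re}z_0>0$, take $z=z_0$ to obtain $\Gamma=\Omega(\sqrt M)$.

If $z_0$ is imaginary and has order $k$, take $z=z_0+1/T$ with $T=\Lambda M^{1/(2k-1)}$. Then $\|H(z)\|=O(T^{-k})$, and a large constant $\Lambda$ gives $\Gamma=\Omega(M^{(k-1)/(2k-1)})$.

### 3) The zero at infinity

Let $r<\infty$. If $r\ge2$, all free actions of an event change the demand equally. Every optimal solution uses an action that raises the demand, so Condition F holds automatically. It therefore suffices to assume F and prove that, for a small constant $\epsilon$ and large $M$,
$$\Gamma>x:=M\tau^r,\qquad\text{where }\tau=(\epsilon\log M/M)^{1/(2r-1)}.$$
Suppose instead that $\Gamma\le x$ for arbitrarily large $M$. The constants below do not depend on $\epsilon$.

Let $\nu_j(t)$ be the intensity of action $j$ in the current configuration, and let $R(t)$ be the total intensity of forcing events. By F and compactness, $\mathrm ER=\Omega(M)$. Since $R=O(M)$, there are $\rho,\pi>0$ with $\mathrm P(R(0)\ge\rho M)\ge2\pi$.

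Let $\mathrm P_\theta$ be the law on $[0,\tau]$ obtained by multiplying the rates of forcing events by $1+\theta$, with the policy unchanged. Keep $\nu_j$ and $R$ for the unmultiplied intensities. Under $\mathrm P_\theta$,
$$c\tilde Y(\tau)=\xi+I_\theta+\int_0^\tau\sum_j\nu_j\,ce^{A(\tau-t)}u_j\,dt+\theta\int_0^\tau\sum_{e\text{ forcing}}\sum_{j\in e}\nu_j\,ce^{A(\tau-t)}\Delta_j\,dt.\tag{11}$$
Here $\xi=ce^{A\tau}\tilde Y(0)$. Given the initial configuration, the martingale integral $I_\theta$ has mean zero and variance $O((1+\theta)M\tau)$.

For free $j$ and $t\le\tau$, we have $|ce^{At}u_j|\le C\tau^{r-1}$. If $j$ also belongs to a forcing event, then $ce^{At}\Delta_j\ge1/2$.

First put $\theta=0$ in (11), condition on the initial configuration, and use $c\tilde Y\ge-s$. The negative part of $\xi$ satisfies
$$\mathrm E\xi^-\le\mathrm Es+CM\tau^r+C\tau F_{\rm cost}\le C'x.$$
Thus, with probability at least $\pi$, the initial configuration has $R(0)\ge\rho M$ and $\xi\ge-C'x/\pi$. Condition on such a configuration.

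Now take $\theta=\Lambda\tau^{r-1}$ with $\Lambda$ constant. Let $J$ count the costly actions in $[0,\tau]$. Since $x^2/(M\tau)=\epsilon\log M\to\infty$, both $I_\theta$ and the difference between $J$ and its compensator are $o(x)$ in $\mathrm P_\theta$-probability. Only $o(M)$ events occur, so $R\ge\rho M/2$ throughout, with probability tending to one.

The costly terms of (11) are bounded by a constant times the compensator of $J$. Hence, with $\mathrm P_\theta$-probability at least $1/2$,
$$x\ge\Gamma\ge c\tilde Y(\tau)\ge\tfrac14\Lambda\rho x-Cx-CJ,$$
where $C$ does not depend on $\Lambda$. Fix $\Lambda$ so large that this implies $J\ge x$.

The relative entropy of $\mathrm P_\theta$ with respect to $\mathrm P_0$ is
$$D=\big((1+\theta)\log(1+\theta)-\theta\big)\,\mathrm E_\theta\int_0^\tau R\,dt\le C\Lambda^2\epsilon\log M.$$
For any event $E$, we have $\mathrm P_\theta(E)\log(1/\mathrm P_0(E))\le D+\log2$. Therefore $\mathrm P_0(J\ge x)\ge\frac14M^{-2C\Lambda^2\epsilon}$. Averaging over the initial configuration gives
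$$\tau F_{\rm cost}=\mathrm EJ\ge\tfrac14\pi xM^{-2C\Lambda^2\epsilon}.$$
But $F_{\rm cost}\le Cx$ by (9), and $\tau=M^{-1/(2r-1)+o(1)}$. For small $\epsilon$ this is a contradiction. ∎

## Appendix C: Proof of Theorem 2

A1–A3 hold, and (1) separates by class. Each blocking constraint is tight at an optimum, since otherwise mixing with the rule that refuses everything would lower the demand.

**Real-time classes.** The mean demand is $\lambda_v/\mu_v$ times the admission probability. So every rule with blocking probability $p_v$ is optimal. Choose as nominal the one that accepts with a constant probability in $(0,1)$ at all levels below $K_v$. It uses every action.

**Delay-tolerant classes.** The balance equations say that $y_u/a_v^u$ is nonincreasing. Hence the law of a VBS is a mixture of the geometric laws truncated at $L=0,\dots,K_v$.

By linear programming duality, for some $\vartheta\ge0$ the optimal mixtures use only thresholds that minimize the mean of $\varphi(u)=u-\vartheta\mathbf 1\{u>0\}$. Suppose $L<L'$ both attain the minimum $\bar\varphi$. Then $\varphi(L+1)\ge\bar\varphi$, and the weighted mean of $\varphi$ over $L<u\le L'$ equals $\bar\varphi$. Since $\varphi$ increases strictly on $u\ge1$, this forces $L'=L+1$.

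As $B_v$ is strictly decreasing, the optimum is unique. It is the threshold $L$ if $p_v=B_v(L)$, and otherwise a threshold rule randomized at its last accepting level. If $p_v\le B_v(1)$, it never refuses an arrival at an empty VBS. That arrival is then forcing, so Condition F holds.

**Part 1.** If no class randomizes, then $H\equiv0$ and $n=\infty$.

Otherwise, suppose a class randomizes at level $u$. Its nominal chain has nonincreasing birth rates and nondecreasing death rates. Copies started at $u+1$ and $u$ can therefore be coupled to differ by one until they merge. The merging time $T$ has a density and finite mean.

The entry of $H$ for acceptance at level $u$ is a positive multiple of
$$\int_0^\infty e^{-zt}\,\mathrm P(T>t)\,dt=\frac{1-\mathrm Ee^{-zT}}z .$$
This has no zero with $\operatorname{Re}z\ge0$, and has order one at infinity. Thus $n=r=1$. Theorem 1 gives both conclusions.

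**Part 2.** Let a coordinate convex policy meet the targets with $N=M\eta+g$, where we may assume $g\le\sqrt M$. Fix a delay-tolerant class with $p_v\le B_v(1)$, and write $a=a_v$. Let $Y_0,Y_1$ count its VBSs with zero and one session, and let $b$ count its empty VBSs at which an arrival would be refused.

The argument for (9) gives $\mathrm Es\le g$ and $\mathrm Eb\le Cg$. Also $\mathrm EY_0=\Omega(M)$, by the description of feasible laws above.

For a function $\phi(Y_0,Y_1,s)$, write $\phi^+=\phi(Y_0-1,Y_1+1,s-1)$. The pool is reversible, so $\mathrm E[a(Y_0-b)\phi^+]=\mathrm E[Y_1\phi]$. With $U=aY_0-Y_1$, this becomes
$$\mathrm E\big[a(Y_0-b)(\phi^+-\phi)\big]=\mathrm E\big[(ab-U)\phi\big].\tag{12}$$
First let $\phi$ be $U/\sqrt M$ clipped to $[-1,1]$. Then $|\phi^+-\phi|=O(M^{-1/2})$ and $U\phi\ge|U|-\sqrt M$. Hence $\mathrm E|U|=O(\sqrt M)$.

Next take $\phi=e^{-s/h}$ with $h=C_1(g+1)$. For large $C_1$, the left side of (12) is at least
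$$\frac ah\Big(\mathrm EY_0-\mathrm Eb-\frac{M\,\mathrm Es}h\Big)=\Omega(M/h).$$
The right side is $O(\sqrt M)$. Therefore $g=\Omega(\sqrt M)$. ∎

## Appendix D: Proof of Theorem 3

Let $f$ and $d$ be the completion and drop rates per VBS. The penalty rate is $\lambda-f+d$, and the mean demand is at least $f\sum_kc_k$, with equality when $d=0$. The unique optimum therefore has $d=0$ and $f=\lambda-\delta$.

At an idle VBS it accepts with probability $\alpha=f/(\lambda(1-mf))$, which lies in $(0,1)$ by the assumption on $\delta$. Thus A1–A3 hold, dropping is costly, and only the arrival at an idle VBS has two free actions.

Put $\zeta=1/(1+z)$. Let $\psi_k$ be the Laplace transform of the mean demand starting from stage $k$, with stage $0$ idle. Then
$$z\psi_0=\lambda\alpha(\psi_1-\psi_0),\qquad\psi_k=\zeta(c_k+\psi_{k+1})\ \ (1\le k\le m),\qquad\psi_{m+1}=\psi_0 .$$
The nonzero entries of $H$ are constant multiples of
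$$\psi_1-\psi_0=\frac{\sum_{k=1}^mc_k\zeta^k}{1+\lambda\alpha\sum_{k=1}^m\zeta^k}.$$
The denominator is $\zeta^m$ times the characteristic polynomial of $A$ on $\mathcal L$. It is therefore finite and nonzero on the closed right half-plane and at infinity. This proves the first assertion.

For $(0,\dots,0,1)$ the numerator is $\zeta^m$, so $n=r=m$.

For $(1,0,0,b)$ we have $r=1$, and entry into the last stage is forcing. The finite zeros of the numerator solve $(1+z)^3=-b$. They are simple, and their largest real part is $b^{1/3}/2-1$. Hence $n=1$ for $b\le8$, and $n=\infty$ for $b\ge9$. Theorem 1 completes the proof. ∎
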